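# The Price of Unknown Unknowns: Eliciting Metrics from Evaluated Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator cannot demand a metric she has never heard of, and an agent who knows of one may conceal it or reveal it with noise. We ask how much of the profit from knowing the metric she can secure by committing in advance to how she will use whatever is revealed. We work in the agency game of Wang, Jordan, Ligett and McAfee, where the cost distribution is known and revealed metrics are verifiable. We allow every finite-valued metric and every garbling.

For each cost distribution, we find the exact optimal worst-case profit ratio and regret. Both are attained by holding the agent's expected rent fixed. The ratio is $4/5$ for costs uniform between zero and the task's value, at least $0.722\ldots$ for log-concave cost CDFs, and at least $1/2$ always. Both lower bounds are sharp. Bounties and price floors do no better in the worst case than ignoring all metrics.

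For any number of agents competing under a matroid constraint, with finitely supported and arbitrarily correlated costs, we make revelation a dominant strategy while keeping $1/3$ of the optimal dominant-strategy profit. For a team of $n$ indispensable agents with correlated costs, no such guarantee exceeds $1/(n+1)$.

## 1 Introduction

*"Half a loaf is better than no bread." –Proverb*

Platforms and regulators pay people according to metrics, and the people being paid often know of better ones. A driver knows which features make a trip costly. A contractor knows which inputs predict an overrun. The evaluator could collect and verify these variables if she knew to look for them. But she cannot ask for them by name, and she has no prior over what they might be.

Wang et al. (2024) model this as an agency game in which the agent may reveal the existence of a cost-correlated metric, conceal it, or garble it. They give conditions under which he reveals, and show that noise can help both parties. Their evaluator is passive: she waits for a disclosure and then sets the most profitable prices. This leaves her own problem open. *What should an evaluator do to learn the metrics she is missing, and how much must her ignorance cost?*

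We answer this question for an evaluator with one additional ability. She can commit to a *policy*, a rule that turns the statistical description of any revealed metric into a contract. We compare her profit with what she would earn had she known the agent's metric from the start, in the worst case over metrics.

Rewarding disclosure does not solve the problem. An agent with a very accurate metric can garble it so as to capture almost all of its value, and a reward only improves that option. The evaluator does best by promising the same expected rent whatever is revealed. She then has to keep that promise both for nearly perfect metrics and for metrics whose profitable use requires large rents. We determine exactly when she can do so.

**Contributions.** For one risk-neutral agent, a known cost distribution and verifiable finite-valued metrics:

1. We give a necessary and sufficient condition for a profit guarantee to be attainable, within a class that includes all ratio and regret guarantees. A fixed-rent policy attains every attainable guarantee in this class (Theorem 1).
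2. We derive the optimal ratio and regret for every cost distribution, with sharp bounds for general and log-concave distributions (Theorem 2).
3. We show that bounties and price floors have no worst-case value (Proposition 1).

For many agents with finitely supported costs:

4. We obtain a ratio of $1/3$ under matroid competition, whatever the number of agents (Theorem 3). For teams, the worst-case ratio is at most $1/(n+1)$ (Theorem 4). We do not determine the exact constants in these two settings.

## 2 Related Work

*Segmentation and garbling.* Bergemann, Brooks and Morris (2015) characterize the outcomes of price discrimination when any signal of the buyer's value is available. Cummings et al. (2020) and Farboodi et al. (2025) study garblings of imperfect signals. These papers do not let the seller commit to prices in order to influence which signal she receives. Our hard instances adapt the extremal-market decomposition of Bergemann et al. to a different objective. Kartik and Zhong (2023) make a related adaptation for interdependent values.

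*Project choice.* The closest design problem is that of Guo and Shmaya (2023), building on Armstrong and Vickers (2010). Their agent can hide available projects, and their principal minimizes worst-case regret. The need for the agent's payoff to increase with disclosure, a half–half lottery, and regret $1/4$ all appear in their analysis. Monotone payoffs also underlie Kalai's (1977) bargaining solutions. Proposition 2 applies these ideas. In Guo and Shmaya's model, the available projects form an arbitrary finite subset of a rectangle of payoffs. Here they are generated by information about a fixed cost distribution, and Theorems 1 and 2 determine exactly what this structure is worth.

*Strategic disclosure.* Milgrom and Roberts (1986) and Sher and Vohra (2015) study evidence about a realized state or type. Our agent discloses a variable before it is realized. Deng and Li (2026) let an agent hide actions from a principal who takes the disclosure at face value. Wu et al. (2021) design auctions for bidders who may withhold information about a state that enters valuations alongside their private types. Our metrics are evidence about the private type itself. Two recent preprints study sellers who delegate pricing to a better-informed agent (arXiv:2612.45325) or contract with one about an unknown market (arXiv:2612.22446).

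*Auctions with correlated values.* Theorem 3 uses the lookahead bound of Ronen (2001), extended to matroids by Chawla, Fu and Karlin (2014).

## 3 Agency Game with Commitment

A principal values a task at $b>0$. An agent can complete it at a private cost $C\ge0$, whose CDF $F$ is known. Both are risk neutral. The first-best surplus is $W=\mathbb E(b-C)^+$, which we assume is positive.

A *metric* is a finite-valued random variable, identified with its joint distribution with $C$. There is no bound on its number of values. We write $Y\preceq X$ if $Y$ is a *garbling* of $X$, meaning that it is generated from $X$ using independent randomness. Full revelation, concealment and randomized response are special cases. As in Wang et al., revealing $Y$ discloses its joint distribution with $C$ and lets the principal verify its realization.

The timing follows theirs, with commitment added at the start.

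| Time | Event |
|---|---|
| $0$ | The principal commits to a policy. Only the agent knows of the metric $X$. |
| $1$ | The agent chooses and reveals some $Y\preceq X$. |
| $2$ | The policy selects a contract for $Y$. |
| $3$ | $X$, $Y$, $C$ and the price are realized. |
| $4$ | The agent completes the task if the price covers his cost. |

### 3.1 Contracts and Policies

A *contract* for $Y$ assigns to each value of $Y$ a lottery over prices $p\in[0,b]$. Its *profit* and *rent* are
$$\pi=\mathbb E[(b-p)\mathbf 1\{C\le p\}],\qquad u=\mathbb E(p-C)^+ .$$
Always $\pi+u\le W$. Price $0$ leaves no rent. Price $b$ leaves rent $W$ and no profit.

Let $\Pi(Y)$ be the largest profit of a contract for $Y$, and let $\Pi_0>0$ be the largest profit without a metric. A contract for a garbling can be simulated using the original metric, so $\Pi_0\le\Pi(Y)\le\Pi(X)\le W$ when $Y\preceq X$.

A *policy* assigns a contract to every metric. For $\bar u\in[0,W]$, the *fixed-rent policy* selects the most profitable contract with rent exactly $\bar u$. Under this policy, full revelation is always optimal for the agent.

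### 3.2 Guarantees

**Definition 1 (Target).** A *target* is a continuous nondecreasing function $h:[\Pi_0,W]\to\mathbb R$ with $h(W)\ge0$ and $h(z)\le z\,h(W)/W$. A policy *attains* $h$ if, for every metric $X$, the agent has an optimal disclosure that gives the principal at least $h(\Pi(X))$.

The main examples are the ratio target $h(z)=\alpha z$ with $\alpha\ge0$, and the regret target $h(z)=z-r$ with $0\le r\le W$.

Our answers depend on $F$ through one curve. For $\tau\in[0,1]$, define
$$M(\tau)=\max_{p\in[0,b]}\Big\{(b-p)F(p)+\tau\,\mathbb E\big[(b-C)^+\mathbf 1\{C>p\}\big]\Big\}.$$
This is what an uninformed principal would earn if she were credited a fraction $\tau$ of the surplus lost on rejected offers. The curve is continuous and nondecreasing, with
$$M(0)=\Pi_0,\qquad M(1)=W,\qquad \tau W\le M(\tau)\le\Pi_0+\tau W. \tag{1}$$

## 4 The Limits of Metric Elicitation

### 4.1 Rewarding Disclosure

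Call a policy *lenient* if, for every $Y$, it leaves at least the rent of some profit-maximizing contract for $Y$. Pricing without commitment is lenient. So is pricing optimally subject to a price floor, or pricing optimally and paying a nonnegative bounty that depends on the revealed metric.

**Proposition 1 (Rewards have no worst-case value).** *For every lenient policy and every $\varepsilon>0$, there is a metric $X$ with $\Pi(X)\ge W-\varepsilon$ for which every optimal disclosure leaves the principal at most $\Pi_0+\varepsilon$.*

Thus no lenient policy beats the ratio $\Pi_0/W$, which the principal obtains by ignoring all metrics.

### 4.2 Fixing the Agent's Rent

**Theorem 1 (Attainable guarantees).** *For every cost distribution and target $h$, the following are equivalent.*

*(a) Some policy attains $h$.*

*(b) For all $\tau\in[0,1]$,*
$$(1-\tau)\,h(M(\tau))+\tau\,h(W)\le M(\tau). \tag{2}$$

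*(c) $h(W)\le W$, and the fixed-rent policy with $\bar u=W-h(W)$ attains $h$ under full revelation.*

*If these hold, then for every $\varepsilon\in(0,1)$ there is a policy under which full revelation is optimal and every optimal disclosure gives the principal at least $(1-\varepsilon)h(\Pi(X))$.*

The last statement shows that the guarantee does not rest on how the agent breaks ties.

To see where (2) comes from, consider two agents. The first holds a metric worth $M(\tau)$, chosen so that each unit of rent withheld from him costs the principal at least $\tau/(1-\tau)$ in profit. The second holds an almost perfect metric and can imitate the first. The rent granted to the first must therefore be granted to the second, where it comes directly out of $W$. The theorem says that these pairs of agents are the only obstacle.

### 4.3 Optimal Ratio and Regret

**Theorem 2 (The price of unknown unknowns).** *For every cost distribution, the largest attainable ratio $\alpha^*$ and the smallest attainable regret $r^*$ are given by*
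$$\frac1{\alpha^*}=1+\max_{\tau\in[0,1]}\tau\Big(\frac{W}{M(\tau)}-1\Big),\qquad r^*=\max_{\tau\in[0,1]}\tau\,\big(W-M(\tau)\big).$$
*They are attained by fixing the rent at $(1-\alpha^*)W$ and at $r^*$, respectively. Moreover:*

*(i) Always $\alpha^*\ge1/2$ and $r^*\le W/4$. Neither constant can be improved.*

*(ii) If $F$ is log-concave on $[0,\infty)$, then $\alpha^*\ge\alpha_{\rm LC}$, where*
$$\frac1{\alpha_{\rm LC}}=1+\sup_{\tau\in[0,1)}\tau\left(\frac1{\tau+(1-\tau)e^{-1/(1-\tau)}}-1\right).$$
*This constant, numerically $0.722\ldots$, cannot be improved.*

*(iii) If $C$ is uniform on $[0,b]$, then $\alpha^*=4/5$.*

The monotone reverse hazard rate assumption of Wang et al. implies the log-concavity in (ii). The table compares ratios, taking the infimum over each class of distributions.

| Cost distribution | Best lenient policy | Best policy |
|---|---|---|
| Uniform on $[0,b]$ | $1/2$ | $4/5$ |
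| Log-concave $F$ | $1/e$ | $0.722\ldots$ |
| Arbitrary | $0$ | $1/2$ |

### 4.4 Welfare and the Status Quo

For $\alpha\in[0,\alpha^*]$, fixing the rent at $(1-\alpha)W$ gives total welfare at least $(1-\alpha)W+\alpha\Pi(X)$. Taking $\alpha=1/2$ secures half of first-best welfare for every cost distribution and every metric.

A principal may be unwilling to change the contract of an agent who reveals nothing. The cost of this restriction is also exact.

**Corollary 1 (Preserving the status quo).** *Fix a profit-maximizing price without a metric, and let $V_0$ be its rent. Among policies that offer this price whenever the revealed metric is independent of $C$, the best ratio is $\min\{\alpha^*,\,1-V_0/W\}$.*

For uniform costs on $[0,b]$, this ratio is $3/4$. The agent can always retain his original expected rent under such a policy.

### 4.5 Beyond Cost Metrics

The lower bound of $1/2$ needs little structure. Let $\mathcal S(X)\subseteq[0,\infty)\times\mathbb R$ be the set of rent–profit pairs achievable with metric $X$ in an arbitrary contracting problem.

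**Proposition 2 (General metrics).** *Suppose each $\mathcal S(X)$ is convex and contains $(0,0)$, and $\mathcal S(Y)\subseteq\mathcal S(X)$ whenever $Y\preceq X$. Suppose the largest profit, and the largest rent compatible with nonnegative profit, are attained. Then some policy makes full revelation optimal and earns at least half of the largest profit in $\mathcal S(X)$, for every $X$.*

This covers metrics of value or effort. One example is a finite, risk-neutral multitask model in the spirit of Holmström and Milgrom (1991), with bounded payments, public lotteries and the option not to contract.

## 5 Metric Elicitation with Many Agents

Now let there be $n$ agents, whose cost vector has a known distribution with finite support. Agent $i$ knows of a metric $X_i$, which may be correlated with anyone's cost and anyone's metric. The agents simultaneously reveal garblings $Y_i\preceq X_i$. The principal learns the joint distribution of the costs and $Y=(Y_1,\dots,Y_n)$.

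Her policy then selects a mechanism, which observes $Y$ and collects cost reports. For each realization of $Y$, the mechanism must be dominant-strategy incentive compatible and ex post individually rational, in expectation over its own randomness. Let $\Pi(X)$ be the optimal profit of such a mechanism when $X=(X_1,\dots,X_n)$ is observed.

A policy is *$\alpha$-revealing* if, for every $X$, full revelation is a dominant disclosure strategy for each agent and yields profit at least $\alpha\Pi(X)$. Disclosures are evaluated assuming truthful cost reports afterwards.

### 5.1 Competing Agents

Suppose that hiring agent $i$ is worth $b_i$, and that the hired set must be independent in a matroid. Hiring one agent, or at most $k$ agents, are examples.

**Theorem 3 (Competition preserves a constant guarantee).** *For every $n$, every matroid and every finitely supported cost distribution, there is a $1/3$-revealing policy. It fixes each agent's expected rent at two thirds of his expected rent in the VCG mechanism.*

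Paying each agent an additional $\varepsilon\Pi(Y)/n$ makes him strictly prefer revelation to any garbling that lowers $\Pi$. This reduces the ratio by at most $\varepsilon$.

### 5.2 Teams

Suppose instead that the task, worth $b$, is completed only if all $n$ agents work.

**Theorem 4 (Teams have no constant guarantee).** *For every $n\ge2$ and $\alpha>1/(n+1)$, there are a task value and a finitely supported, correlated cost distribution for which no policy is $\alpha$-revealing.*

In the construction, each member can hide the team's surplus by concealing his own metric. Each must therefore be paid as if he alone held the information.

## 6 Conclusions and Future Work

An evaluator who can commit does not need to know what she is missing in order to recover a large part of its value. With one agent and a known cost distribution, her optimal ratio and regret are determined by the curve $M$, and fixing the agent's rent attains them. She must sometimes leave less rent than profit maximization would, and Proposition 1 shows that this is unavoidable.

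The results rely on commitment and on verification of the revealed joint distribution. Replacing that verification by estimation from accepted and rejected offers is a natural next step. For competing agents, the best universal ratio lies between $1/3$, by Theorem 3, and $1/2$, by Theorem 2. We leave its value open.

## A Additional Notation

For a fixed $\tau$, let
$$m(p,c)=(b-p)\mathbf 1\{c\le p\}+\tau(b-c)^+\mathbf 1\{c>p\}.$$
Every contract satisfies $\mathbb E\,m(p,C)=\pi+\tau(W-\pi-u)$. Let $M_Y(\tau)$ be the maximum of this quantity over contracts for $Y$. Then every contract for $Y$, or for a garbling of $Y$, satisfies
$$(1-\tau)\pi+\tau(W-u)\le M_Y(\tau). \tag{3}$$
The principal can ignore $Y$, and lost surplus is nonnegative. Hence
$$M_Y(\tau)\ge\max\{M(\tau),\Pi(Y)\}. \tag{4}$$

The contracts for $Y$ form a convex set that is compact in the weak topology. Rent is affine and continuous on this set, and profit is affine and upper semicontinuous. The maxima over contracts used below therefore exist.

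Our single-agent impossibility proofs constrain the policy's contracts only through (3) and $\pi+u\le W$. Both remain valid with prices above $b$ or unconditional nonnegative payments. Up to tie-breaking, every incentive-compatible, individually rational menu for one agent is equivalent to a price lottery plus such a payment (Myerson, 1981). Rejecting a price $p\le b$ at a tie does not increase $m$. These proofs thus also cover bounties and menus.

## B Proofs from Section 4

### B.1 Hard Metrics

**Lemma 1.** *For every $\tau\in[0,1)$ and $\delta>0$, there are metrics $Y\preceq X$ such that*
$$\Pi(X)\ge W-\delta,\qquad \Pi(Y)\ge M(\tau)-\delta,\qquad M_Y(\tau)\le M(\tau)+\delta .$$

*Proof.* **Step 1: finite measures.** For a finitely supported measure $\mu$ on $[0,b)$, let
$$G_\mu(p)=\int m(p,c)\,d\mu(c),\qquad \mathcal M(\mu)=\max_{p\in[0,b]}G_\mu(p).$$
If $\mu\ne0$, every maximizer lies in its support. Indeed, a price outside the support and above its minimum is improved by lowering it to the next support point. A price below the support is improved by raising it to the minimum, since $\tau<1$.

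For $S=\{s_1<\dots<s_\ell\}\subset[0,b)$, define a measure $e_S$ with positive masses
$$f_1=1,\qquad f_j=\frac{(s_j-s_{j-1})(f_1+\dots+f_{j-1})}{(1-\tau)(b-s_j)}.$$
Then
$$G_{e_S}(s_j)-G_{e_S}(s_{j-1})=(1-\tau)(b-s_j)f_j-(s_j-s_{j-1})(f_1+\dots+f_{j-1})=0.$$
So every point of $S$ maximizes $G_{e_S}$. The price $\max S$ is never rejected, so its ordinary profit on $e_S$ equals $\mathcal M(e_S)$.

Now let $\mu$ have support $S$. Write $\mu=\lambda e_S+\mu'$, with $\lambda$ as large as possible subject to $\mu'\ge0$. The support of $\mu'$ is a proper subset of $S$. Both $G_\mu$ and $G_{\mu'}$ attain their maxima on $S$, where they differ by the constant $\lambda\mathcal M(e_S)$. By induction on the size of the support, there is a finite decomposition with
$$\mu=\sum_{k\ge1}\lambda_ke_{S_k},\qquad \mathcal M(\mu)=\sum_{k\ge1}\lambda_k\mathcal M(e_{S_k}). \tag{5}$$

**Step 2: rounding.** Choose an integer $N$ with $d=b/N\le\delta$, and set $X=\min\{b,d\lceil C/d\rceil\}$. Offering price $X$ shows that $\Pi(X)\ge\mathbb E(b-X)\ge W-\delta$.

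For $p\in[0,b]$, let $\hat p$ be $p$ rounded up to a multiple of $d$. We claim that
$$m(p,C)\le m(\hat p,X)+\delta,\qquad m(\hat p,X)\le m(\hat p,C). \tag{6}$$
For the first inequality, if $X\le\hat p$, then $m(p,C)\le b-p\le b-\hat p+\delta$. If $X>\hat p$, then $C>p$, and $(b-C)^+\le b-X+\delta$. For the second, when $\hat p<b$ the events $C\le\hat p$ and $X\le\hat p$ coincide, and $b-X\le(b-C)^+$. When $\hat p=b$, both sides vanish.

Let $\mu$ be the law of $X$ restricted to $[0,b)$. Since $m(p,b)=0$ and $G_\mu$ has a maximizer on the grid, (6) gives
$$M(\tau)-\delta\le\mathcal M(\mu)\le M(\tau).$$

Using (5), define $Y$ as follows. If $X=x<b$, output $k$ with probability $\lambda_ke_{S_k}(\{x\})/\mu(\{x\})$. If $X=b$, output $0$. Offering $\max S_k$ when $Y=k$ earns $\mathcal M(\mu)$, so $\Pi(Y)\ge M(\tau)-\delta$. Applying the first inequality of (6) separately for each value of $Y$ gives
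$$M_Y(\tau)\le\sum_k\lambda_k\mathcal M(e_{S_k})+\delta\le M(\tau)+\delta.\qquad\square$$

### B.2 Proof of Proposition 1

Choose $\tau\in(0,1)$ with $M(\tau)\le\Pi_0+\varepsilon/2$. Take $Y\preceq X$ from Lemma 1 with $\delta=\tau\varepsilon/4$. By (3), the rent $u$ of any profit-maximizing contract for $Y$ satisfies
$$(1-\tau)(M(\tau)-\delta)+\tau(W-u)\le M(\tau)+\delta.$$
Hence $W-u\le M(\tau)+2\delta/\tau\le\Pi_0+\varepsilon$.

Under a lenient policy, an agent holding $X$ can therefore secure $W-\Pi_0-\varepsilon$ by revealing $Y$. His optimal disclosure gives him at least this much, leaving at most $\Pi_0+\varepsilon$ for the principal. $\square$

### B.3 Proof of Theorem 1

Clearly (c) implies (a).

**(a) implies (b).** Fix $\tau<1$, and take $Y\preceq X$ from Lemma 1. An agent holding $Y$ has an optimal disclosure with some rent $u$ and profit at least $h(\Pi(Y))$. By (3),
$$(1-\tau)h(\Pi(Y))+\tau(W-u)\le M(\tau)+\delta.$$
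An agent holding $X$ can make the same disclosure, so his optimal rent is at least $u$. Attaining the target for $X$ then requires $h(\Pi(X))\le W-u$. Thus
$$(1-\tau)h(\Pi(Y))+\tau h(\Pi(X))\le M(\tau)+\delta.$$
As $\delta\to0$, Lemma 1 and (4) give $\Pi(Y)\to M(\tau)$ and $\Pi(X)\to W$. Continuity of $h$ gives (2). Continuity of $M$ extends it to $\tau=1$.

**(b) implies (c).** Taking $\tau=1$ gives $h(W)\le W$, so $\bar u\in[0,W]$. Fix a metric $X$ and write $z=\Pi(X)$. Take a profit-maximizing contract for $X$, and let $v$ be its rent. Note that $v\le W-z<W$. It suffices to find a contract with rent exactly $\bar u$ and profit at least $h(z)$.

*Case $v\le\bar u$.* Use the profit-maximizing contract with probability $(W-\bar u)/(W-v)$, and price $b$ otherwise. The rent is $\bar u$, and the profit is
$$z\,\frac{W-\bar u}{W-v}\ge z\,\frac{h(W)}{W}\ge h(z).$$

*Case $v>\bar u$.* We first show that, for all $\tau\in[0,1)$,
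$$(1-\tau)h(z)+\tau h(W)\le M_X(\tau). \tag{7}$$
If $z\le M(\tau)$, this follows from monotonicity of $h$, (2) and (4). Otherwise, continuity gives $z=M(\sigma)$ for some $\sigma\in(\tau,1]$. Since $h(z)\le h(W)$, applying (2) at $\sigma$ gives
$$(1-\tau)h(z)+\tau h(W)\le(1-\sigma)h(z)+\sigma h(W)\le z\le M_X(\tau).$$

Let $P$ be the largest profit subject to $u\le\bar u$. The Lagrangian $\pi+\kappa(\bar u-u)$ is affine and upper semicontinuous on the compact convex set of contracts, and affine in $\kappa$. Sion's (1958) minimax theorem and the substitution $\tau=\kappa/(1+\kappa)$ give
$$P=\inf_{\kappa\ge0}\ \max_{\text{contracts}}\{\pi+\kappa(\bar u-u)\}=\inf_{\tau\in[0,1)}\frac{M_X(\tau)-\tau h(W)}{1-\tau}.$$
By (7), $P\ge h(z)$. If a contract achieving $P$ has rent below $\bar u$, mix it with the profit-maximizing contract until the rent equals $\bar u$. This cannot lower its profit.

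**Tie-breaking.** Given a disclosure $Y$, use the fixed-rent contract with probability $1-\varepsilon$. With the remaining probability, run a lottery that offers $b$ with probability $\Pi(Y)/W$ and $0$ otherwise. The rent is $(1-\varepsilon)\bar u+\varepsilon\Pi(Y)$. The optimal disclosures are therefore exactly those with $\Pi(Y)=\Pi(X)$. Each gives profit at least $(1-\varepsilon)h(\Pi(X))$. $\square$

### B.4 Proof of Theorem 2

For $h(z)=\alpha z$, condition (2) reads $\alpha[(1-\tau)M(\tau)+\tau W]\le M(\tau)$. For $h(z)=z-r$, it reads $r\ge\tau(W-M(\tau))$. Theorem 1 gives both formulas and both policies.

**(i)** Since $M(\tau)\ge\tau W$, we have $\tau(W/M(\tau)-1)\le1$ and $\tau(W-M(\tau))\le W/4$.

For sharpness, let $b$ be an integer. Let $b-C$ take values in $\{1,\dots,b\}$, with $\mathbb P(b-C\ge s)=1/s$ at each such integer $s$. Then $\Pi_0=1$ and $W=\sum_{s\le b}1/s\to\infty$. By (1), $M(\tau)/W\to\tau$ for each fixed $\tau$. Taking $\tau$ small shows that $\alpha^*\to1/2$. Taking $\tau=1/2$ shows that $r^*/W\to1/4$.

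**(ii)** Put $D(s)=F(b-s)$ for $s\ge0$. Then $W=\int_0^\infty D$, and
$$M(\tau)-\tau W=\max_{s\in[0,b]}\Big\{(1-\tau)sD(s)-\tau\int_s^\infty D\Big\}. \tag{8}$$
Fix $\tau<1$, let $k=1/(1-\tau)$, and choose $s>0$ maximizing $s^kD(s)$. Since $\log D$ is concave, $-k/s$ is a supergradient of $\log D$ at $s$. Therefore $D(t)\le D(s)e^{-k(t-s)/s}$ for all $t\ge0$. Integrating gives
$$\int_s^\infty D\le\frac{sD(s)}k,\qquad W\le e^k\,\frac{sD(s)}k.$$
Using this $s$ in (8),
$$M(\tau)-\tau W\ge(1-\tau)\frac{sD(s)}k\ge(1-\tau)e^{-k}W. \tag{9}$$
This proves $\alpha^*\ge\alpha_{\rm LC}$.

For sharpness, let $F(c)=e^{c-b}$ on $[0,b]$. Then $W=1-e^{-b}$. For $b\ge k$, the maximum in (8) occurs at $s=k$ and equals $(1-\tau)e^{-k}+\tau e^{-b}$. So (9) becomes an equality as $b\to\infty$, for every fixed $\tau<1$. Hence $\alpha^*\to\alpha_{\rm LC}$. The case $\tau=0$ also gives the entry $1/e$ in the table.

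**(iii)** Normalize $b=1$, so that $W=1/2$. Then
$$M(\tau)=\max_{p\in[0,1]}\Big\{p(1-p)+\frac\tau2(1-p)^2\Big\}=\frac1{2(2-\tau)}.$$
Thus $1/\alpha^*=1+\max_\tau\tau(1-\tau)=5/4$. $\square$

### B.5 Proofs of Corollary 1 and Proposition 2

*Corollary 1.* The agent can secure $V_0$ by concealing, and there are metrics with $\Pi(X)$ arbitrarily close to $W$. So the ratio is at most $1-V_0/W$, and it is also at most $\alpha^*$.

Let $\alpha$ be the smaller of these two numbers. Offer the original price for metrics independent of $C$, and fix the rent at $(1-\alpha)W\ge V_0$ for all others. Every garbling of an independent metric is independent, so full revelation is optimal. Independent metrics yield profit $\Pi_0=\Pi(X)$. All others yield at least $\alpha\Pi(X)$ by Theorem 1. $\square$

*Proposition 2.* Let $(v,z)$ maximize profit in $\mathcal S(X)$. Let $U(X)$ be the largest rent compatible with nonnegative profit. Since $z\ge0$, we have $0\le v\le U(X)$.

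Mixing a pair that attains $U(X)$ with $(0,0)$ gives a pair with rent $U(X)-v$ and nonnegative profit. Average this pair with $(v,z)$. The result has profit at least $z/2$ and rent $U(X)/2$. Garbling cannot increase $U$, so full revelation is optimal. $\square$

## C Proofs from Section 5

### C.1 Proof of Theorem 3

Discard agents who belong to no feasible set, and write $s_i=b_i-C_i$. Let $A$ be a maximum-surplus independent set among agents with $s_i>0$, chosen greedily with a fixed tie-breaking order. Let $t_i=t_i(s_{-i})\ge0$ be the VCG threshold, so that $i\in A$ if $s_i>t_i$ and $i\notin A$ if $s_i<t_i$. The VCG profit and rent associated with agent $i$ are
$$B_i=\mathbb E[t_i\mathbf 1\{i\in A\}],\qquad R_i=\mathbb E[(s_i-t_i)\mathbf 1\{i\in A\}].$$
Neither depends on the revealed metrics.

Given $(Y,s_{-i})$, choose $q_i\ge t_i$ to maximize
$$q_i\,\mathbb P(i\in A,\ s_i\ge q_i\mid Y,s_{-i}),$$
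taking $q_i=t_i$ on null events. The *lookahead offer* hires $i$ at price $b_i-q_i$ when $i\in A$ and $s_i\ge q_i$. Let $L_i$ and $v_i$ be its expected profit and rent. Then $L_i\ge B_i$ and $0\le v_i\le R_i$.

**Step 1: bounding the benchmark.** We show the lookahead bound
$$\Pi(Y)\le\sum_i(L_i+B_i). \tag{10}$$
Fix any admissible mechanism and condition on $(Y,s_{-i})$. Restricted to the types for which $i\in A$, it is an incentive-compatible, individually rational mechanism for one agent. A posted price is optimal in that problem (Myerson, 1981). Its expected profit from $i$ on $\{i\in A\}$ is therefore at most $L_i$.

By individual rationality, its profit from agents outside $A$ is at most the expected positive surplus of those it hires. Let $H$ be any independent set of positive-surplus agents disjoint from $A$. In the matroid restricted to positive-surplus agents, extend $H$ to a basis $A'$ using elements of $A$.

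Brualdi's (1969) exchange theorem gives a bijection $\sigma:A\setminus A'\to A'\setminus A=H$ such that $A-i+\sigma(i)$ is a basis for every $i\in A\setminus A'$. We have $t_i\ge s_{\sigma(i)}$. Indeed, if $s_i$ fell below $s_{\sigma(i)}$, the exchanged set would beat $A$, which remains a best set containing $i$. Hence $\sum_{j\in H}s_j\le\sum_{i\in A}t_i$, which proves (10).

**Step 2: fixing the rents.** For each agent, randomize independently of all reports among the lookahead offer, the VCG offer and no offer. Each option is truthful and individually rational for that agent. Only members of $A$ are hired, so every combination is feasible.

- If $R_i=0$, use the lookahead offer. The rent is zero and the profit is $L_i$.
- If $R_i>0$ and $v_i\ge2R_i/3$, use the lookahead offer with probability $2R_i/(3v_i)\in[2/3,1]$, and make no offer otherwise. The profit is at least $2L_i/3$.
- If $v_i<2R_i/3$, use the lookahead offer with probability $R_i/(3(R_i-v_i))\in[1/3,1]$, and the VCG offer otherwise. Since $L_i\ge B_i$, the profit is at least $L_i/3+2B_i/3$.

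In each case the rent is exactly $2R_i/3$, and the profit is at least $(L_i+B_i)/3$. No disclosure changes any agent's expected rent, so full revelation is dominant. Summing over agents and applying (10) at $Y=X$ completes the proof. $\square$

### C.2 Proof of Theorem 4

Fix $\delta\in(0,1)$ and integers $K\ge2$ and $N>2K$. Let $Z\in\{1,\dots,K\}$ satisfy $\mathbb P(Z\ge z)=\delta/z$ for $2\le z\le K$. Let $C_1,\dots,C_{n-1}$ be uniform on $\{1,\dots,N\}$, independent of each other and of $Z$. Set
$$b=(n-1)N+K,\qquad C_n=b-Z-\sum_{j<n}C_j\ge0.$$
The surplus from the task is $Z$. Its mean $W=1+\delta\sum_{z=2}^K1/z$ tends to infinity with $K$.

Call a value of $C_{-i}$ *good* if, conditional on it, $Z$ has its prior distribution. For $i=n$, every value is good. For $i<n$, the only information about $Z$ in $C_{-i}$ is $Z+C_i$. The value is good whenever $K+1\le Z+C_i\le N+1$. In either case, bad values have total probability at most $2K/N$.

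Suppose a policy is $\alpha$-revealing. Consider the profile in which agent $i$ has a constant metric and $X_j=C_j$ for every $j\ne i$. The benchmark is at least $1$: pay the others their costs and offer agent $i$ the price $b-\sum_{j\ne i}C_j-1$. So the policy earns at least $\alpha$. Let $u_i$ be the expected rent it leaves to agent $i$.

Condition on a good value of $C_{-i}$. Let $x(z)$ be the probability of completion when $Z=z$, and put $x(0)=0$. Incentive compatibility makes $x$ nondecreasing. Together with individual rationality, it gives type $z$ a rent of at least $\sum_{z'<z}x(z')$. The conditional expected rent is thus at least $x(1)(W-1)$. Since the other agents' rents are nonnegative, the conditional expected profit is at most
$$\sum_{z=1}^K\big(x(z)-x(z-1)\big)\,z\,\mathbb P(Z\ge z)\le x(1)+\delta .$$
On bad values, the profit is at most $K$. Averaging gives
$$\alpha\le\frac{u_i}{W-1}+\delta+\frac{2K^2}N.$$

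Now consider the profile with $X_j=C_j$ for every $j$, whose benchmark is $W$. Agent $i$ can obtain $u_i$ by concealing his metric, so he must receive at least $u_i$ when everyone reveals. Therefore
$$\alpha W\le W-\sum_iu_i\le W-n(W-1)\Big(\alpha-\delta-\frac{2K^2}N\Big).$$
For any fixed $\alpha>1/(n+1)$, this fails if we choose $\delta$ small, then $K$ large, and then $N$ large. $\square$
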